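\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Adv}{\mathrm{Adv}^{\le D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\renewcommand{\emptyset}{\varnothing}

\begin{document}

\title[What Polynomials Sense About a Planted Subgraph]{What Low-Degree Polynomials Can and Cannot Sense\\ About a Planted Subgraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
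Yu, Zadik and Zhang showed that star counts are constant-degree optimal for detecting any graph planted in a dense $G(n,p)$. We ask what polynomials can learn about the planted graph beyond its presence: when they can tell a planted $H$ from a planted $K$, and when they can locate a planted vertex.

Let $p=\Omega(1)$, and let the maximum degree of $H$ be polynomially smaller than both $\sqrt{np/(1-p)}$ and $n$. We prove that for \emph{every} $K$ and every large enough constant degree, an optimal polynomial for strong separation is the signed count of a star or of a connected graph of explicitly bounded size. The star theorem is the case of empty $H$. For \emph{every} $p$ and degrees up to a small power of $n$, we determine when two graphs can be separated, provided their rooted subgraph counts are polynomially below the noise level. In that case no polynomial of this degree locates any vertex.

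Beyond this regime, polynomials can be far from optimal. For constant $p$ we construct a graph of maximum degree $\tilde O(\sqrt n)$ whose planted copy is recovered exactly in linear time, even after constant noise, while no polynomial of degree $n/\log^{14}n$ beats the trivial mean squared error asymptotically. The cause is a locality principle: through sparse parts of the planted graph, degree-$D$ polynomials see only to distance $O(\log D)$.
\end{abstract}

\maketitle

\section{Introduction}

Planted subgraph models, starting with planted clique \cite{Jer}, are basic examples of inference tasks with a conjectured gap between what is possible and what is efficient. Much of the evidence for these gaps comes from the failure of low-degree polynomials \cite{Hop,KWB,SW}, and it is usually obtained for one planted graph at a time. We work with arbitrary planted graphs.

\begin{definition}[Planted subgraph tasks]
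Let $p=p_n\in(0,1)$ and let $H=H_n$ be a graph on $[n]$, possibly with isolated vertices. Let $\PP_H$ be the law of $G=G_0\cup\pi(H)$, where $G_0\sim G(n,p)$ and $\pi$ is an independent uniform permutation of $[n]$.
\begin{enumerate}
\item (Testing) Given graphs $H$ and $K$, decide whether $G\sim\PP_H$ or $G\sim\PP_K$.
\item (Locating) Given $H$ and $G\sim\PP_H$, find the position $\pi(v)$ of a vertex $v$.
\end{enumerate}
\end{definition}

\subsection*{From detection to the features of the planted graph}
Detection is the testing task with $H$ empty. Yu, Zadik and Zhang \cite{YZZ} solved it at constant degree for all $K$ and all $p=\Omega(1)$. The best polynomial counts stars, so success depends only on the degree sequence of $K$. They ask which features of a planted graph polynomials can use. They also ask what happens at growing degree, at vanishing $p$, and for recovery.

Detection alone cannot say which features are visible. Once the edge count reveals that something was planted, the other features stop mattering. To learn whether a feature is visible, one has to test a graph that has it against a graph that does not. Neither hypothesis is then a product measure, and the Fourier formula used in \cite{YZZ} is not available. We address three questions.
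\begin{quote}
\emph{(Q1) Which polynomials are optimal for telling two planted graphs apart?}\\
\emph{(Q2) When can a polynomial locate a planted vertex?}\\
\emph{(Q3) Do polynomials match efficient algorithms for every planted graph?}
\end{quote}

\subsection*{Main Contributions (Informal)}
Call $\theta=\sqrt{np/(1-p)}$ the star threshold. It is the planted degree at which a vertex begins to stand out in $G$.
\begin{itemize}
\item Let $p=\Omega(1)$ and let $H$ have maximum degree at most $n^{-\eps}\min\{\theta,n\}$. For every $K$ and every constant $D\ge1/(2\eps)$, an optimal degree-$D$ polynomial for strong separation counts either $D$-stars or one connected graph on at most $1+\lceil1/(2\eps)\rceil$ vertices (Theorem~\ref{thm:main}). Every connected graph is needed for some pair (Proposition~\ref{prop:tight}).

\item Let $p$ be arbitrary and $D$ at most a small power of $n$. Suppose both graphs are \emph{quiet}, meaning that their rooted subgraph counts are polynomially below the noise. Then weak and strong separation are decided by a Euclidean distance between finitely many connected subgraph counts, and no degree-$D$ polynomial locates a vertex (Theorem~\ref{thm:quiet}). At $p=1/2$ this covers all graphs of maximum degree at most $n^{1/2-\Omega(1)}$ and all $D=o(\log^2n)$.

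\item Let $p=\Omega(1)$ and let $H$ occupy at most half of the vertices. A degree-$D$ polynomial can locate $v$ only if a large star or a small dense subgraph lies within distance $O(\log D)$ of $v$. The rest of $H$ may be arbitrary (Theorem~\ref{thm:local}).

\item As a result, the answer to (Q3) is negative for testing and for recovery, already at a polylogarithmic factor above the star threshold. For constant $p$, a noise-tolerant linear-time algorithm beats all polynomials of degree $n/\log^{14}n$ on suitable planted graphs (Theorem~\ref{thm:gap}).
\end{itemize}

\subsection*{Further comparison with previous work}
Elimelech and Huleihel \cite{EH} give statistical and logarithmic-degree bounds for detecting an arbitrary planted graph. Statistical limits of recovery are found in \cite{LPRZ,Hul}. The paper \cite{Hul} also gives logarithmic-degree lower bounds for recovery in the dense regime, in terms of the average degree. Our bounds hold vertex by vertex. Theorem~\ref{thm:gap} shows that a small average degree does not make recovery computationally hard.

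Low-degree testing between two planted models was studied for communities in \cite{RSWY,SGSW} and for colorings in \cite{KVWX}. Carpentier, Giancola, Giraud and Verzelen \cite{CGGV} treat several latent-variable graph models through almost orthonormal bases of subgraph counts. Our testing theorems apply to general deterministic graphs, including spanning ones. As in \cite{SW,RSWY,SoW}, we expand in the noise variables and build a dual certificate. Our quotient of generating functions is a relative of the recursion in \cite{RSWY}, and we bound it by Dobrushin's induction for polymer models \cite{Dob}.

Polynomials are known to miss some efficient algorithms. The counterexamples in \cite{HW,BHJK,Mao} draw on error-correcting codes, and the one in \cite{JV} uses anti-concentration. The comparison for estimation is taken up in \cite{YZ}. Closest in spirit to Theorem~\ref{thm:gap} is the failure of polynomials for broadcasting on trees below the Kesten--Stigum bound \cite{KM,HM}. Our example lies in the permutation-invariant planted subgraph model and tolerates any constant level of noise. Its design borrows from spatial coupling \cite{KRU}, percolation graph matching \cite{YG} and labelling by degrees \cite{BES}.

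\section{Main Results}

We identify a graph with its edge set. We write $V(H)$ for the set of non-isolated vertices, $v(H)=|V(H)|$, $e(H)=|H|$, and $\Delta(H)$ for the maximum degree. Put $\lambda=(1-p)/p$, so that $\theta=\sqrt{n/\lambda}$.

\begin{definition}[Separation and advantage]
A polynomial $f$ \emph{strongly separates} $\PP_H$ and $\PP_K$ if
\[
\frac{|\EE_Kf-\EE_Hf|}{\max\{\sqrt{\Var_Hf},\sqrt{\Var_Kf}\}}\to\infty,
\]
where $0/0=0$. It \emph{weakly separates} them if the ratio is $\Omega(1)$. The advantage $\Adv(K|H)$ is the supremum of $|\EE_Kf-\EE_Hf|/\sqrt{\Var_Hf}$ over all $f$ of degree at most $D$.
\end{definition}

\subsection*{Signed subgraph counts}
For an edge set $B$, let $\chi_B(G)=\prod_{e\in B}(G_e-p)/\sqrt{p(1-p)}$. A \emph{shape} $S$ is the isomorphism class of an edge set, and its signed count is $f_S=\sum_{B\cong S}\chi_B$. Let $N_S(H)$ be the number of subgraphs of $H$ isomorphic to $S$. Then $\EE_Hf_S=\lambda^{e(S)/2}N_S(H)$. Under $G(n,p)$ the variance of $f_S$ is $s_S^2=(n)_{v(S)}/|\Aut(S)|$, where $(n)_j$ is the falling factorial. Define
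\begin{equation}\label{eq:w}
w(S)=\lambda^{e(S)/2}/s_S,\qquad \delta_S=\big(N_S(K)-N_S(H)\big)\,w(S).
\end{equation}
Thus $\delta_S$ is the shift in the mean of $f_S$, in units of its standard deviation under $G(n,p)$.

Given $\eps\in(0,1/2]$ and $D$, let $J=1+\lceil1/(2\eps)\rceil$. Let $\cC$ be the set of nonempty connected shapes with at most $J$ vertices and at most $D$ edges.

\subsection{Main Result: Optimality of Connected Counts}

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1/2]$ and an integer $D\ge1/(2\eps)$. Let $p=\Omega(1)$, let $\Delta(H)\le n^{-\eps}\min\{\theta,n\}$, and let $K$ be arbitrary.
\begin{itemize}
\item If $\Adv(K|H)=O(1)$, then no degree-$D$ polynomial strongly separates $\PP_H$ and $\PP_K$.
\item If $\Adv(K|H)\to\infty$, then $f_C$ strongly separates them for some $C=C_n$ that is either in $\cC$ or the star with $D$ edges.
\end{itemize}
\end{theorem}

\begin{remark}
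For $H$ empty and $\eps=1/2$, the family $\cC$ consists of the single edge. We recover the result of \cite{YZZ} that edges or $D$-stars are optimal for detection.
\end{remark}

\subsection{All densities and growing degree}

\begin{definition}[Quiet graphs]
A graph $H$ is \emph{$(\eps,D)$-quiet} if $\Delta(H)\le n^{1-\eps}$ and, for every vertex $v$ and every $j\ge2$,
\[
\sum_{C}\lambda^{e(C)/2}\le n^{(1/2-\eps)(j-1)}.
\]
The sum is over connected $C\subseteq H$ with $v\in V(C)$, $v(C)=j$ and $e(C)\le2D$.
\end{definition}

The left side adds up the means of the signed counts rooted at $\pi(v)$. For fixed $j$, their standard deviation under $G(n,p)$ is of order $n^{(j-1)/2}$. A quiet graph may still be easy to detect.

\begin{theorem}\label{thm:quiet}
Fix $\eps\in(0,1/2]$. Let $p=p_n\in(0,1)$ be arbitrary, let $1\le D\le n^{\eps/3}$, and let $H$ and $K$ be $(\eps,D)$-quiet. Put $\rho=(\sum_{C\in\cC}\delta_C^2)^{1/2}$.
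\begin{enumerate}[(a)]
\item If $\rho=O(1)$, then $\Adv(K|H)^2\le e^{\rho^2}-1+o(1)$.
\item The polynomial $f^*=\sum_{C\in\cC}\delta_Cf_C/s_C$ satisfies $\EE_Kf^*-\EE_Hf^*=\rho^2$. Its variance is at most $(1+o(1))\rho^2$ under both laws.
\item For all $u,v\in[n]$ and all $f$ of degree at most $D$,
\[
\big|\EE_H[f\mid\pi(u)=1]-\EE_H[f\mid\pi(v)=1]\big|\le O(Dn^{-\eps})\sqrt{\Var_Hf}.
\]
\end{enumerate}
In particular, degree-$D$ polynomials achieve strong separation if and only if $\rho\to\infty$. They achieve weak separation if and only if $\rho=\Omega(1)$.
\end{theorem}

For dense $G(n,p)$, quietness is easy to check. Define the \emph{local density}
\[
\mu_D(H)=\min\Big\{\sqrt D,\ \max_{1\le|U|\le3D}\frac{e(H[U])}{|U|}\Big\}.
\]

\begin{lemma}\label{lem:dense}
Fix $0<\eps<\eps_0\le1/2$. Suppose $p=\Omega(1)$, $\Delta(H)\le n^{-\eps_0}\min\{\theta,n\}$ and $\mu_D(H)=o(\log n)$. Then $H$ is $(\eps,D)$-quiet for large $n$. The condition on $\mu_D$ is automatic when $D=o(\log^2n)$.
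\end{lemma}

\subsection{Polynomials are local}
The next theorem puts degree and density conditions on one ball of $H$ only. Outside that ball, $H$ may contain vertices that are easy to find.

\begin{theorem}\label{thm:local}
For every $p_0>0$ there is $c>1$ such that the following holds for $p\ge p_0$, $D\ge1$ and $g\in(1,2]$. Let $v(H)\le n/2$ and $\emptyset\ne X\subseteq V(H)$. Let $H_X$ be the subgraph induced by the vertices within distance $2+\log_g(3D)$ of $X$. Suppose that
\[
\kappa:=\big(c^{1+\mu_D(H_X)}\Delta(H_X)\big)^g\sqrt{D/n}\le\tfrac12.
\]
\begin{enumerate}[(a)]
\item For $v\in X$, any isolated vertex $u$ of $H$, and any $f$ of degree at most $D$,
\[
\big|\EE_H[f\mid\pi(v)=1]-\EE_H[f\mid\pi(u)=1]\big|\le2\kappa\sqrt{\Var_Hf}.
\]
\item If $M$ is a matching inside $X$ that shares no edge with $H$, then
\[
\Adv(H\cup M|H)\le2\big((1+\kappa)^{|M|}-1\big).
\]
\end{enumerate}
\end{theorem}

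For example, take $g=1+\eps$. Then $\kappa=o(1)$ whenever $\Delta(H_X)\le n^{1/2-\eps}$, $\mu_D(H_X)=o(\log n)$ and $D\le n^{\eps/2}$. The radius is logarithmic in $D$, although a single monomial can contain a path of length $D$. Efficient algorithms have no such limit.

\begin{theorem}\label{thm:gap}
There are graphs $H=H_n$ and $K=K_n$ with the same non-isolated vertices, the same degree sequence, $o(n)$ edges and maximum degree $O(\sqrt n\log^4n)$, for which the following holds. Fix $p\in(0,1)$ and let $D=\lfloor n/\log^{14}n\rfloor$.
\begin{enumerate}[(a)]
\item Given $H$, $K$ and a sample from $\PP_H$ or $\PP_K$, an $O(n^2)$-time algorithm identifies the law and outputs $\pi(v)$ for all $v\in V(H)$, with probability $1-o(1)$. It still succeeds if each pair is first independently resampled from $\mathrm{Bernoulli}(p)$ with any fixed probability less than one.
\item No degree-$D$ polynomial weakly separates $\PP_H$ and $\PP_K$.
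\item For $x=\mathbf 1\{1\in\pi(V(H))\}$,
\[
\inf_{\deg f\le D}\EE_H(f(G)-x)^2=(1-o(1))\Var(x).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The infimum in (c) is the low-degree MMSE of Schramm and Wein \cite{SW}. The usual correspondence between degree and running time would predict that recovery takes time $\exp(n^{1-o(1)})$. It takes time linear in the input size. The theorem does not concern detection against $G(n,p)$, which is easy for these graphs.
\end{remark}

\section{Applications}

In the first three examples $p=1/2$, all degrees are at most $\Delta\le n^{1/2-\Omega(1)}$, and $3\le D=o(\log^2n)$. Theorem~\ref{thm:quiet} applies by Lemma~\ref{lem:dense}. For fixed connected $C$ we have $N_C\le n\Delta^{v(C)-1}$, so
\begin{equation}\label{eq:apps}
|\delta_C|=O\big(\sqrt n\,(\Delta/\sqrt n)^{v(C)-1}\big).
\end{equation}

\subsection*{Is it the degree sequence that polynomials sense?}
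They can sense less. If $\Delta=o(n^{1/4})$, then by \eqref{eq:apps} no two graphs with the same number of edges are weakly separated.

They can also sense more. Let $H$ be a partition of $[n]$ into cliques of size $\Delta+1\ge3$, and let $K$ be a $\Delta$-regular bipartite graph on $[n]$. The edge and the two-edge path have $\delta_C=0$. The triangle has $|\delta_C|=\Theta(\Delta^2/\sqrt n)$, and larger shapes contribute less. So strong separation is possible exactly when $\Delta=\omega(n^{1/4})$.

\subsection*{Planted colorings}
Let $H$ and $K$ be partitions of $[n]$ into cliques of sizes $a$ and $b$. Then $|\delta_C|=O(|a-b|(\Delta/\sqrt n)^{v(C)-2})$, and the edge has $|\delta_C|=\Theta(|a-b|)$. Strong separation is possible exactly when $|a-b|\to\infty$. This is a fixed-size analogue of the threshold in \cite{KVWX}.

\subsection*{A detection--recovery gap}
Every such $H$ with $\omega(n)$ edges is detected by counting edges. By Theorem~\ref{thm:quiet}(c), no degree-$D$ polynomial locates any of its vertices.

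\subsection*{A sparse example}
Let $H$ be a triangle factor and $K$ a Hamilton cycle, and let $p\ge n^{-2/3+\gamma}$ for a fixed $\gamma>0$. Both graphs are $(\eps,D)$-quiet for all $D$ if $\eps$ is small enough. The triangle has $|\delta_C|=\Theta(\lambda^{3/2}/\sqrt n)$, and every other shape in $\cC$ has $\delta_C=o(1)$. For $3\le D\le n^{\eps/3}$, strong separation is possible exactly when $p=o(n^{-1/3})$.

\section{Tightness of Theorem \ref{thm:main}}

Stars suffice for detection. For testing, no connected shape with fewer than $J$ vertices can be dropped from $\cC$.

\begin{proposition}\label{prop:tight}
Let $p=1/2$ and fix a connected shape $C$ with $j\ge2$ vertices. There are graphs $H,K$ of maximum degree $O(n^{1/2-1/(2(j-1))}\log n)$ such that $f_C$ strongly separates $\PP_H$ and $\PP_K$. No other fixed connected shape, and no polynomial of degree less than $e(C)$, separates them even weakly.
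\end{proposition}

\section{Getting Started for Proof Sections}

Logarithms are natural, and $a\lesssim b$ means $a=O(b)$. The letter $C$ always denotes a nonempty connected graph or shape. The graph $H-U$ is $H$ without the edges that meet the vertex set $U$. For edge sets, $B\cap H=\emptyset$ means that they share no edge.

\subsection*{Symmetrization}
Let $f$ have degree at most $D$. We treat two cases together.
\begin{itemize}
\item In the \emph{unrooted case} we compare two planted laws. We average $f$ over all relabellings of $[n]$.
\item In the \emph{rooted case} we compare means conditioned on $\pi(v)=1$. We average $f$ over the relabellings that fix $1$.
\end{itemize}
Averaging preserves the means being compared and does not increase $\Var_Hf$. So we assume that $f$ is invariant and that $\EE_Hf=0$. Put $\sigma^2=\Var_Hf$.

In the rooted case an edge set $B$ carries a root. The root belongs to $V(B)$ even when it is isolated, and isomorphisms must preserve it. If $A$ is an ordinary edge set, then $A\cup B$ inherits the root of $B$. We write $\emptyset_v$ for the empty set rooted at $v$.

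In both cases $f=\sum_B\hat f(B)\chi_B$, with $B$ rooted at $1$ in the rooted case, and $\hat f(B)$ depends only on the shape of $B$. A shape $S$ has $s_S^2=(n)_{v(S)}/|\Aut(S)|$ copies on $[n]$, and we define $w(S)$ by \eqref{eq:w}. A shape with at most $D$ edges has at most $3D$ vertices.

\subsection*{The algebra of shapes}
Let $\cA$ be the real algebra with basis $z^S$, where $S$ runs over unrooted shapes with at most $D$ edges. Multiplication is vertex-disjoint union, and $z^S=0$ when $e(S)>D$. Let $\cM=\cA$ in the unrooted case. In the rooted case let $\cM$ be the analogous span of rooted shapes, on which $\cA$ acts by disjoint union. Define
\[
Z_H=\sum_{A\subseteq H}z^A\in\cA.
\]
Since $Z_H-1$ is nilpotent, $Z_H^{-1}$ and $\log Z_H$ are well defined.

Let $\Phi$ be the linear functional on $\cM$ with $\Phi(z^S)=\lambda^{e(S)/2}\hat f(S)$. For $B\cap H=\emptyset$, put
\[
F(B)=\Phi\Big(\sum_{A\subseteq H}z^{A\cup B}\Big).
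\]
Note that $F(B)=0$ if $|B|>D$.

Condition on $\pi$ and relabel $G$ by $\pi^{-1}$. Each edge of $H$ then has $\chi_e=\sqrt\lambda$, so
\[
f=\sum_{B\cap H=\emptyset}\lambda^{-|B|/2}F(B)\chi_B.
\]
In the rooted case, $B$ is rooted at $\pi^{-1}(1)$ here. The functions $\chi_B$ in this sum are orthonormal. Therefore, in the two cases respectively,
\begin{equation}\label{eq:means}
\EE_Kf=\Phi(Z_K)\ \text{ for every }K,\qquad \EE_H[f\mid\pi(v)=1]=F(\emptyset_v).
\end{equation}
Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_{B\cap H=\emptyset}\lambda^{-|B|}F(B)^2=\nu\sigma^2.
\end{equation}
Here $\nu=1$ in the unrooted case. In the rooted case the sum includes all $n$ choices of root, and $\nu=n$.

\subsection*{A counting bound}
Let $E$ be an edge set on $j$ vertices and let $a\ge1$. Then
\begin{equation}\label{eq:count}
\sum_{A\subseteq E,\ |A|\le2D}a^{|A|}\le\exp\big((4+a)\,j\min\{\sqrt D,|E|/j\}\big).
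\end{equation}
Indeed, the sum is at most $e^{a|E|}$, which suffices if $|E|\le j\sqrt D$. Otherwise $j>\sqrt D$. With $t=D/j^2$, the sum is then at most
\[
t^{-2D}(1+ta)^{j^2}\le\exp\big(4D\log(j/\sqrt D)+aD\big)\le e^{(4+a)j\sqrt D}.
\]

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
There are at most $4^{j-1}$ rooted plane trees on $j$ vertices. So at most $(4\Delta(H))^{j-1}$ subtrees of $H$ on $j$ vertices contain $v$. Choose a spanning tree of $C$, then choose its other edges using \eqref{eq:count} with $a=\max\{1,\sqrt\lambda\}=O(1)$. The sum in the definition of quietness is at most
\[
\big(4\Delta(H)\sqrt\lambda\big)^{j-1}e^{O(j\mu_D(H))}\le n^{(1/2-\eps_0+o(1))(j-1)},
\]
uniformly in $j\ge2$.
\end{proof}

\section{Proof of Main Theorems}

\subsection{Proof Strategy}
By \eqref{eq:means},
\begin{equation}\label{eq:quotient}
\EE_Kf-\EE_Hf=\Phi(Z_Hy),\qquad y=Z_K/Z_H-1.
\end{equation}
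The coefficients of $Z_K/Z_H$ can be viewed as the subgraph counts of a formal difference $K-H$. We show that if $H$ is quiet, then testing $H$ against $K$ is no easier than detecting this formal difference in $G(n,p)$. We then take logarithms, which leaves only connected counts. A variance bound shows that these counts do achieve separation.

\subsection{Key Lemmas}
In this section $H$ is $(\eps,D)$-quiet, $D\le n^{\eps/3}$, and $n$ is large. Put
\[
\tau=\sqrt{6D/n},\qquad \eta=\sqrt{6D}\,n^{-\eps},\qquad \beta=4\tau\eta=24Dn^{-1/2-\eps}.
\]
Then $\eta=o(1)$ and $D\sqrt n\,\beta=o(1)$. Let $\bar w(S)=\lambda^{e(S)/2}\tau^{v(S)}$. For $y=\sum y_Sz^S\in\cM$ and $x=\sum x_Sz^S\in\cA$, define
\[
\|y\|_1=\sum_S|y_S|w(S),\qquad \|y\|_2^2=\sum_Sy_S^2w(S)^2,\qquad \|x\|_*=\sum_S|x_S|\bar w(S).
\]
Clearly $\|y\|_2\le\|y\|_1$, and $\|\cdot\|_*$ is submultiplicative.

Sums over $C\subseteq H$ below are restricted to $e(C)\le D$. Quietness gives, for each vertex $v$,
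\begin{equation}\label{eq:KP}
\sum_{\substack{C\subseteq H:\ v\in V(C)\\ v(C)=j}}\bar w(C)\le\tau\eta^{j-1},\qquad
\sum_{C\subseteq H:\ v\in V(C)}2^{v(C)-1}\bar w(C)\le\beta.
\end{equation}

\begin{proposition}\label{prop:ratio}
For all $H'\subseteq H$ and $U\subseteq[n]$,
\[
\|Z_{H'-U}/Z_{H'}-1\|_*\le(1+2\beta)^{|U|}-1.
\]
Moreover, $\big\|\log Z_H-\sum_{C\subseteq H}z^C\big\|_*\le3n\beta^2=o(1)$.
\end{proposition}

\begin{proposition}\label{prop:dual}
Uniformly over $y\in\cM$,
\[
|\Phi(Z_Hy)|\le\sqrt\nu\,\sigma\big(\|y\|_2+o(1)\|y\|_1\big).
\]
\end{proposition}

Since $f_C$ is invariant, its law under $\PP_K$ can be computed with $\pi$ equal to the identity. As in the orthogonal decompositions of \cite{Jan}, write
\[
f_C=\EE_Kf_C+f_C^0+R_C.
\]
Here $f_C^0$ is the sum of $\chi_B$ over the copies $B$ of $C$ with $B\cap K=\emptyset$. The remainder $R_C$ is the sum over copies with some but not all edges in $K$. The $f_C^0$ are orthogonal for distinct $C$, and $\EE(f_C^0)^2\le s_C^2$. Define the scaled degree moments
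\[
m_t(K)=\frac1n\sum_{v}\big(\deg_K(v)/\theta\big)^t,\qquad m_0(K)=1.
\]

\begin{proposition}\label{prop:var}
Let $C$ be a fixed connected shape with at most $D$ edges.
\begin{enumerate}[(a)]
\item If $K$ is $(\eps,D)$-quiet, then $\EE R_C^2\lesssim n^{-\eps}s_C^2$.
\item If $p=\Omega(1)$, $D$ is fixed and $K$ is arbitrary, then
\[
\Var_Kf_C\lesssim\big(1+m_{2D-2}(K)\big)s_C^2,\qquad N_C(K)w(C)\lesssim\sqrt n\,m_{v(C)-1}(K).
\]
\end{enumerate}
\end{proposition}

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:glue}
Let $A$ and $B$ be edge-disjoint, with $A$ unrooted and $|A|+|B|\le D$. If they share $t$ vertices, then
\[
w(A\cup B)\le\bar w(A)\,w(B)\,n^{t/2}.
\]
In particular, $\|xy\|_1\le\|x\|_*\|y\|_1$ for $x\in\cA$ and $y\in\cM$.
\end{lemma}

\begin{proof}
Automorphisms of $A\cup B$ have at most $(3D)^{v(A)}$ distinct restrictions to $V(A)$. Those that fix $V(A)$ pointwise preserve $B$, and are determined by their action on $V(B)$. So $|\Aut(A\cup B)|\le(3D)^{v(A)}|\Aut(B)|$. Also $(n)_{v(A\cup B)}\ge(n)_{v(B)}(n/2)^{v(A)-t}$. Substitute both bounds in \eqref{eq:w}. The last claim is the case $t=0$.
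\end{proof}

\begin{lemma}\label{lem:log}
If $p=\Omega(1)$ and $D$ is fixed, then for any two graphs $K,K'$,
\[
\|\log Z_K-\log Z_{K'}\|_*\lesssim\sum_{C:\ e(C)\le D}|N_C(K)-N_C(K')|\,w(C).
\]
\end{lemma}

\begin{proof}
Let $\Psi(A)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\log Z_{A'}$, so that $\log Z_K=\sum_{A\subseteq K}\Psi(A)$. Since $\log Z$ is additive over vertex-disjoint unions, $\Psi(A)=0$ unless $A$ is nonempty and connected. Hence $\log Z_K=\sum_CN_C(K)\Psi(C)$.

Expanding the logarithm gives
\[
\Psi(C)=\sum_{k\ge1}\frac{(-1)^{k-1}}k\sum z^{A_1}\cdots z^{A_k},
\]
where the inner sum is over nonempty $A_1,\dots,A_k$ with union $C$. Every shape that occurs has at least $e(C)$ edges and at least $v(C)$ vertices. So $\Psi(C)=0$ if $e(C)>D$. Otherwise $\|\Psi(C)\|_*\lesssim w(C)$, because $\lambda=O(1)$.
\end{proof}

We also use the following theorem of Sidorenko \cite{Sid}. If $T$ is a tree with $t\ge1$ edges, then the number of homomorphisms from $T$ to any graph $K$ is at most $\sum_v\deg_K(v)^t$.

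\subsection{Proof of Theorems \ref{thm:quiet} and \ref{thm:main}: Putting it all together}

\begin{proof}[Proof of Theorem~\ref{thm:quiet}]
(a) Let $J'=\lceil2/\eps\rceil$. Let $\cC'$ be the set of connected shapes with at most $J'$ vertices and at most $D$ edges. For $C\in\cC'\setminus\cC$, quietness gives $|\delta_C|\lesssim n^{1/2-\eps(v(C)-1)}\le n^{-\eps}$. So $\sum_{C\in\cC'}\delta_C^2=\rho^2+o(1)$.

Put $\ell=\sum_{C\in\cC'}(N_C(K)-N_C(H))z^C$. By Proposition~\ref{prop:ratio} and \eqref{eq:KP}, applied to both graphs, $Z_K/Z_H=e^{\ell}e^{\ell'}$ with
\[
\|\ell'\|_*\le6n\beta^2+2n\tau\sum_{j>J'}\eta^{j-1}=o(1).
\]
Suppose $S$ consists of $k_C$ disjoint copies of each $C\in\cC'$ and has at most $D$ edges. Then $|\Aut(S)|=\prod_Ck_C!\,|\Aut(C)|^{k_C}$. Also $(n)_{v(S)}=(1-o(1))n^{v(S)}$ uniformly, since $D^2=o(n)$. Hence
\[
|(e^\ell)_S|\,w(S)\le(1+o(1))\prod_{C\in\cC'}\frac{|\delta_C|^{k_C}}{\sqrt{k_C!}}.
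\]
It follows that $\|e^\ell\|_1=O(1)$ and $\|e^\ell-1\|_2^2\le e^{\rho^2}-1+o(1)$. By Lemma~\ref{lem:glue}, the element $y$ in \eqref{eq:quotient} satisfies $\|y-(e^\ell-1)\|_1=o(1)$. Now apply Proposition~\ref{prop:dual}.

(b) The difference of the means follows from \eqref{eq:w}. By the orthogonality of the $f_C^0$ and Proposition~\ref{prop:var}(a), the standard deviation under either law is at most $\rho+o(1)\sum_{C\in\cC}|\delta_C|=(1+o(1))\rho$.

(c) We are in the rooted case. Splitting off the component of the root gives $F(\emptyset_v)=\Phi(Z_Hy_v)$, where
\[
y_v=z^{\emptyset_v}\frac{Z_{H-v}}{Z_H}+\sum_{C\subseteq H:\ v\in V(C)}z^{C\cup\emptyset_v}\frac{Z_{H-V(C)}}{Z_H}.
\]
We have $w(\emptyset_v)=n^{-1/2}$, so $w(C\cup\emptyset_v)\le\bar w(C)$ by Lemma~\ref{lem:glue}. Proposition~\ref{prop:ratio} and \eqref{eq:KP} give $\|y_v-z^{\emptyset_v}\|_1\lesssim\beta$. The shape of $\emptyset_v$ does not depend on $v$, so $\|y_u-y_v\|_1\lesssim\beta$. Proposition~\ref{prop:dual} bounds the difference of the means by $O(\sqrt n\,\beta\sigma)=O(Dn^{-\eps}\sigma)$.

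The final two claims follow from (b), and from (a) applied along subsequences.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first claim is immediate from the definitions. For the second, suppose that along a subsequence the separation ratios of all the listed counts stay bounded. We show that the advantage is bounded along that subsequence.

Put $t_0=J-1\le D$. For $t\ge t_0$ we have $\sqrt n\,m_t(H)\le n^{1/2-\eps t}\le1$. Let $\delta_{(t)}$ be $\delta_S$ for the star with $t$ edges. The number of these stars is proportional to $\sum_v(\deg v)_t$, and $d^t\le t^t((d)_t+1)$ for all integers $d\ge0$. Since $\theta\gtrsim\sqrt n$, we get
\begin{equation}\label{eq:star}
\sqrt n\,m_t(K)\lesssim|\delta_{(t)}|+1\qquad(t_0\le t\le D).
\end{equation}

Let $Q=n\,m_D(K)$. If $D\ge2$, then $2D-2\ge D$, and so $m_{2D-2}(K)\le Q^{2-2/D}/n$. If $D=1$, this moment equals $1$. Also $m_{2D-2}(H)\le1$. The ratio of the $D$-star is bounded, so \eqref{eq:star} and Proposition~\ref{prop:var}(b) give
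\[
Q/\sqrt n\lesssim1+Q^{1-1/D}/\sqrt n.
\]
This forces $Q\lesssim\sqrt n$, and hence $m_{2D-2}(K)\lesssim1$.

Every $f_C$ with $C\in\cC$ therefore has variance $O(s_C^2)$ under both laws. Its ratio is bounded, so $\delta_C=O(1)$. The star with $t_0$ edges lies in $\cC$, so \eqref{eq:star} gives $\sqrt n\,m_{t_0}(K)\lesssim1$. For $t_0\le t\le D$ it follows that
\[
\sqrt n\,m_t(K)\le\sqrt n\,\big(m_{t_0}(K)+m_D(K)\big)\lesssim1.
\]
A connected shape outside $\cC$ with at most $D$ edges has $t_0\le v(C)-1\le D$. By Proposition~\ref{prop:var}(b), it also has $\delta_C=O(1)$.

Lemma~\ref{lem:log} now gives $\|Z_K/Z_H\|_*=O(1)$. So $\|y\|_1=O(1)$ in \eqref{eq:quotient}, by Lemma~\ref{lem:glue}. The graph $H$ is $(\eps/2,D)$-quiet by Lemma~\ref{lem:dense}, and Proposition~\ref{prop:dual} yields $\Adv(K|H)=O(1)$.
\end{proof}

\subsection{Proof of Key Lemmas}

\begin{proof}[Proof of Proposition~\ref{prop:ratio}]
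Splitting off the component that contains $v$ gives
\begin{equation}\label{eq:rec}
\frac{Z_{H'}}{Z_{H'-v}}=1+x,\qquad x=\sum_{C\subseteq H':\ v\in V(C)}z^C\,\frac{Z_{H'-V(C)}}{Z_{H'-v}}.
\end{equation}
We prove $\|x\|_*\le\beta$ by induction on $e(H')$. This bound implies $\|(1+x)^{-1}-1\|_*\le2\beta$.

If $v$ is isolated in $H'$, then $x=0$. Otherwise each quotient in the sum is a product of $v(C)-1$ factors $Z_{H''-u}/Z_{H''}$ with $e(H'')<e(H')$. By induction its norm is at most $2^{v(C)-1}$, and \eqref{eq:KP} completes the step. Removing the vertices of $U$ one at a time gives the first claim.

Each quotient in the sum is thus within $(1+2\beta)^{v(C)-1}-1\le2\beta\,2^{v(C)-1}$ of $1$. So $x$ is within $2\beta^2$ of $\sum_Cz^C$. Also $\|\log(1+x)-x\|_*\le\beta^2$. Apply this with $H'=H-\{1,\dots,v-1\}$ and sum over $v\in[n]$. The logarithms telescope to $\log Z_H$, and each $C\subseteq H$ appears once, at its smallest vertex.
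\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Define a linear map $T$ on $\cM$ by
\[
Tz^S=Z_H^{-1}\,\EE_B\Big[\mathbf 1\{B\cap H=\emptyset\}\sum_{A\subseteq H}z^{A\cup B}\Big],
\]
where $B$ is a uniformly random copy of $S$ on $[n]$. By Cauchy--Schwarz and \eqref{eq:parseval}, every $x\in\cM$ satisfies
\[
|\Phi(Z_H\,Tx)|=\Big|\sum_S\frac{x_S}{s_S^2}\sum_{B\cong S,\ B\cap H=\emptyset}F(B)\Big|\le\sqrt\nu\,\sigma\|x\|_2.
\]
It suffices to show that $\|Tz^S-z^S\|_1=o(w(S))$ uniformly in $S$. Then $T$ is invertible, and $x=T^{-1}y$ satisfies $\|x-y\|_2\le\|x-y\|_1=o(1)\|y\|_1$.

Say that $A\subseteq H$ is \emph{attached} to $B$ if each component of $A$ meets $V(B)$. Separating the attached components from the others gives
\[
Z_H^{-1}\sum_{A\subseteq H}z^{A\cup B}=\sum_{A\text{ attached}}z^{A\cup B}\,\frac{Z_{H-V(A\cup B)}}{Z_H}.
\]
Nonzero terms have $v(A\cup B)\le3D$. By Proposition~\ref{prop:ratio}, their quotients are $1+o(1)$ in $\|\cdot\|_*$. Also $\PP(B\cap H\ne\emptyset)\le D\Delta(H)/(n-1)=o(1)$. So the term $A=\emptyset$ contributes $z^S$, up to an error of norm $o(w(S))$.

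Now fix a nonempty $A$ with components $C_1,\dots,C_k$, and let $t=|V(A)\cap V(B)|$. A given set $U$ lies in $V(B)$ with probability at most $(3D/n)^{|U|}$. Summing over the possible nonempty sets $V(C_i)\cap V(B)$ gives
\[
\EE_B\big[n^{t/2}\,\mathbf 1\{A\text{ attached}\}\big]\le\prod_{i=1}^k2^{v(C_i)}\frac{3D}{\sqrt n}.
\]
By Lemma~\ref{lem:glue} and \eqref{eq:KP}, the nonempty sets $A$ together contribute norm at most
\[
2w(S)\Big[\exp\Big(\frac{3D}{\sqrt n}\sum_{C\subseteq H}2^{v(C)}\bar w(C)\Big)-1\Big]\le2w(S)\big(e^{6D\sqrt n\beta}-1\big)=o(w(S)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
By orthonormality, $\EE R_C^2$ is a sum over pairs $B,B'$ of copies of $C$ such that
\[
W=B\setminus K=B'\setminus K,\qquad A=B\cap K,\qquad A'=B'\cap K
\]
are all nonempty. Put $U=A\cup A'$ and $I=A\cap A'$. The pair contributes $\lambda^{|U|/2}\lambda^{|I|/2}$.

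There are $O(1)$ isomorphism types of triples $(A,A',W)$. Fix one. Let $k$ be the number of components of $U$, let $y=|V(W)\setminus V(U)|$, and let $X=V(B)\cap V(B')\cap V(U)$. Since $C$ is connected, every component of $U$ meets $V(W)$, and hence meets $X$. Counting $V(B)\cup V(B')$ and $V(B)\cap V(B')$ gives
\begin{equation}\label{eq:vertices}
2v(C)=v(U)+|X|+2y.
\end{equation}
The type contributes $O\big(n^yN_U(K)\lambda^{|U|/2}\lambda^{|I|/2}\big)$.

(a) Quietness, applied to each component, gives $N_U(K)\lambda^{|U|/2}\le n^{(v(U)+k)/2-\eps}$. The graph with vertex set $X$ and edge set $I$ has at least $k$ components. If the type occurs at all, then $I$ has a copy in $K$, and quietness gives $\lambda^{|I|/2}\le n^{(|X|-k)/2}$. By \eqref{eq:vertices}, the contribution is $O(n^{v(C)-\eps})$. Finally, $s_C^2=\Theta(n^{v(C)})$.

(b) Here $\lambda=O(1)$. Let $C'$ be a fixed connected shape on $t+1$ vertices. Sidorenko's inequality for a spanning tree gives
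\[
N_{C'}(K)\lambda^{e(C')/2}\lesssim\lambda^{t/2}\sum_v\deg_K(v)^t=n^{1+t/2}m_t(K).
\]
This proves the second claim. For the first, apply it to the components of $U$ and use $m_sm_t\le m_{s+t}$, which follows from H\"older's inequality. The type contributes $O(n^{y+(v(U)+k)/2}m_{v(U)-k}(K))$. The exponent is at most $v(C)$, by \eqref{eq:vertices} and $k\le|X|$. Also $v(U)-k\le|U|\le2D-2$, so the moment is at most $1+m_{2D-2}(K)$.
\end{proof}

\section{Proof of Locality Theorem}

When $H$ contains large stars, the norm bounds of the previous section are lost. We replace them by an expansion that can be stopped before it reaches those stars.

Since $v(H)\le n/2$, we can give each $u\in V(H)$ its own isolated vertex $u'$, called its \emph{spare}. Let $N(u)$ be the neighborhood of $u$ in $H$. For $A\subseteq N(u)$, let $u'A$ be the set of edges from $u'$ to $A$. Let $B^u$ be the image of $B$, including any root, under the transposition of $u$ and $u'$.

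\begin{lemma}[Exchange identity]\label{lem:exchange}
If $B\cap H=\emptyset$ and $u'\notin V(B)$, then
\[
F(B)=\sum_{A\subseteq N(u)}F(B^u\cup u'A)-\sum_{\emptyset\ne A\subseteq N(u)}F(B\cup u'A).
\]
All the unions are edge-disjoint. If $u\in V(B)$, then every set on the right has $u'$ as a vertex.
\end{lemma}

\begin{proof}
The transposition is an automorphism of $H^+=H\cup u'N(u)$. The set $B$ shares no edge with $H^+$, so neither does $B^u$. Hence $\sum_{E\subseteq H^+}z^{E\cup B}=\sum_{E\subseteq H^+}z^{E\cup B^u}$. Applying $\Phi$ gives $\sum_AF(B\cup u'A)=\sum_AF(B^u\cup u'A)$. Isolate the term $A=\emptyset$ on the left. The last claim is clear.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Write $\Delta=\Delta(H_X)$, $\mu=\mu_D(H_X)$ and $\Lambda=p_0^{-1/2}\ge\max\{1,\sqrt\lambda\}$. We expand $F(B_0)$, where $B_0=\emptyset_v$ for (a), and $B_0$ is a nonempty subset of $M$ for (b).

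\emph{Step 1: the expansion.} Each term $\pm F(B)$ carries a list of \emph{discovered} vertices, initially $V(B_0)$. To expand a term, take the first unprocessed vertex $u$ on its list, apply Lemma~\ref{lem:exchange}, and mark $u$ as processed. In each new term, append to the list the vertices of $A$ that are not yet on it, in increasing order.

Let $j$ be the number of discovered vertices of a term, and $s$ the number of processed ones. We discard a term if $|B|>D$, since it vanishes. Otherwise $j\le2|B|+1\le3D$. We stop expanding a term, and call it a \emph{leaf}, as soon as
\begin{equation}\label{eq:stop}
j-1\le g(s-1).
\end{equation}
This holds at the latest when $s=j$, so the process ends.

A discovered vertex stays in $V(B)$ until it is processed, and its spare is unused until then. So the lemma always applies, and $V(B)$ contains exactly $s$ spares.

\emph{Step 2: the expansion stays in the ball.} The vertices are processed in breadth-first order. Along one branch, let $n_i$ be the number of vertices discovered in generations $0,\dots,i$. Suppose that a vertex of generation $t\ge1$ is processed. Then \eqref{eq:stop} failed at the end of each generation $i<t$, when $s=n_i$ and $j=n_{i+1}$. So $n_1\ge2$ and $n_{i+1}-1>g(n_i-1)$. Hence $g^{t-1}\le n_t\le3D$.

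Processed vertices are therefore within distance $1+\log_g(3D)$ of $X$. All edges of $H$ at these vertices lie in $H_X$.

\emph{Step 3: the size of one leaf.} Permuting the isolated vertices of $H$ does not change $F(B)$. There are at least $n/2$ of them, so the orbit of $B$ has at least $(n/2s)^s$ elements. By \eqref{eq:parseval} and $\nu\le n$, for $s\ge2$,
\[
|F(B)|\le\lambda^{|B|/2}\sqrt n\,(2s/n)^{s/2}\sigma\le\lambda^{|B|/2}\big(2\sqrt{6D/n}\big)^{s-1}\sigma.
\]

\emph{Step 4: counting leaves.} Fix $j\ge s\ge2$. A leaf is determined by two pieces of data. The first records which of the two sums was used at each step. The second is the set of arcs $(u,y)$, where $u$ is processed and $y$ lies in the set $A$ chosen for $u$. The number of arcs is $|B|-|B_0|$.

The arcs that discover new vertices can be chosen in at most $4^j\Delta^{j-1}$ ways: say how many vertices each step discovers, then name them. This fixes the set $U$ of discovered vertices. Give each arc weight $\Lambda$. An edge of $H[U]$ can carry a nonempty set of arcs in three ways, of total weight at most $3\Lambda^2$. Using \eqref{eq:count} and $|B_0|\le j$, we obtain
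\[
\sum_{\text{leaves with }(s,j)}\lambda^{|B|/2}\le(8\Lambda)^j\Delta^{j-1}e^{(4+3\Lambda^2)\mu j}\le\big(c_1^{1+\mu}\Delta\big)^{j-1},
\]
where $c_1>1$ depends only on $p_0$.

By \eqref{eq:stop} and $g\le2$, at most $s\le2^{s-1}$ values of $j$ occur for a given $s$. Take $c=10c_1$, and note that $4\sqrt6<10$. By Step 3 and \eqref{eq:stop}, the leaves with a given $s\ge2$ have total absolute value at most $\kappa^{s-1}\sigma$.

\emph{Step 5: conclusion.} For $B_0=\emptyset_v$, the only leaf with $s=1$ is $+F(\emptyset_{v'})$. Hence
\[
|F(\emptyset_v)-F(\emptyset_{v'})|\le\sum_{s\ge2}\kappa^{s-1}\sigma\le2\kappa\sigma.
\]
All isolated vertices are equivalent, so (a) follows from \eqref{eq:means}.

For $B_0\subseteq M$ with $b$ edges we have $j\ge2b$. Then \eqref{eq:stop} forces $s-1\ge b$, so $|F(B_0)|\le2\kappa^b\sigma$. Since $\EE_{H\cup M}f-\EE_Hf=\sum_{\emptyset\ne B_0\subseteq M}F(B_0)$, part (b) follows.
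\end{proof}

\section{Proof of Separation Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
\emph{The graphs.} Let $L=\lceil\log n\rceil$, $r=L^2$ and $h=\lfloor n/L^5\rfloor$. Take disjoint layers $V_0,V_1,\dots,V_r\subseteq[n]$. The layer $V_0$ consists of $r$ \emph{hubs}. For $t\ge1$, the layer $V_t$ has size
\[
h_t=\min\{2^{t-1}\lceil\sqrt n\rceil L^4,\ h\}.
\]
For large $n$, we have $h_t=h$ whenever $t\ge L$.

Form $H_0$ by choosing edges independently. Join hub $i$ to each vertex of $V_1$ with probability $q_i=(1+i/r)/8$. For $t\ge2$, join each pair in $V_{t-1}\times V_t$ with probability $r/h_{t-1}$. For $u\in V_t$, let $N^-(u)$ be its neighborhood in $V_{t-1}$. With probability $1-o(1)$, the following hold.
\begin{enumerate}[(i)]
\item Hub $i$ has degree within $\sqrt n$ of $q_ih_1$. Every other vertex $u$ in the layers has degree at most $5r$, and $|N^-(u)|\ge r/8$.
\item For each such $u$, every vertex $y\ne u$ is adjacent to at most half of $N^-(u)$.
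\item Every set of $j\le h/L^7$ vertices in $\bigcup_{t\ge L}V_t$ spans at most $2j$ edges.
\end{enumerate}
Properties (i) and (ii) follow from Chernoff bounds, as each single failure has probability $e^{-\Omega(r)}$. For (ii), note that given $N^-(u)$, the edges from $y$ to that set are independent and have probability at most $1/4$. For (iii), the failure probability for a given $j$ is at most
\[
\binom{hr}{j}\binom{\binom j2}{2j}\Big(\frac rh\Big)^{2j}\le\Big(\frac{ehr}{j}\Big(\frac{ejr}{4h}\Big)^2\Big)^j\le\Big(\frac{2r^3j}{h}\Big)^j\le\Big(\frac2L\Big)^j.
\]

Fix such an $H_0$. Split a cycle on $2r$ vertices of $V_r$ into two perfect matchings $M_1,M_2$. Put $H=H_0\cup M_1$ and $K=H_0\cup M_2$. These graphs have the same degrees, $O(n/L)$ edges, and maximum degree at most $h_1$.

(a) Let $1-q$ be the resampling probability, and put $\gamma=(1-p)q$. Given $\pi$, the pairs are independent. Planted pairs are present with probability $p+\gamma$, and the others with probability $p$. The algorithm has three steps.
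\begin{enumerate}
\item Match the $r$ vertices of largest degree in $G$ to the hubs, in order of degree.
\item For $t=1,\dots,r$ and each $u\in V_t$, place $u$ at the vertex of $G$ with the most neighbors among the positions assigned to $N^-(u)$.
\item Answer $H$ if $G$ contains more edges of the image of $M_1$ than of the image of $M_2$. Otherwise answer $K$.
\end{enumerate}
The running time is $O(n^2+n\,e(H))=O(n^2)$.

With probability $1-o(1)$, all degrees in $G$ are within $L\sqrt n$ of their conditional means. By (i), the means of the hubs differ from each other, and from all other means, by $\Omega(L^2\sqrt n)$. So the first step is correct.

The vertex $\pi(u)$ has on average $(p+\gamma)|N^-(u)|$ neighbors in $\pi(N^-(u))$. By (ii), any other vertex has on average at most $(p+\gamma/2)|N^-(u)|$. The matchings do not affect these counts, as they lie in the last layer. By Hoeffding's inequality, $\pi(u)$ is the unique maximizer for every $u$, except with probability $n^2e^{-\Omega(r)}=o(1)$. Induction on $t$ shows that the second step is correct. The third step then fails with probability $o(1)$, again by Hoeffding's inequality.

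(b) We use Theorem~\ref{thm:local} with $g=2$, so the radius is at most $2L$. For any $X\subseteq\bigcup_{t\ge3L}V_t$, the ball around $X$ in $H$ or in $K$ lies in $\bigcup_{t\ge L}V_t$. There the degrees are at most $5r+1$. The local density is at most $3$, by (iii) and $3D\le h/L^7$. Hence
\[
\kappa=O\big(L^4\sqrt{D/n}\big)=O(L^{-3}).
\]
Take $X=V(M_1)$. Part (b) of that theorem shows that both $\Adv(H\cup K|H)$ and $\Adv(H\cup K|K)$ are $O(r\kappa)=o(1)$. By the triangle inequality, every $f$ of degree at most $D$ satisfies
\[
|\EE_Hf-\EE_Kf|\le o(1)\big(\sqrt{\Var_Hf}+\sqrt{\Var_Kf}\big).
\]

(c) Let $\alpha=v(H)/n=o(1)$. Write $x=x_1+x_2$, where $x_1$ indicates that $\pi^{-1}(1)$ lies in a layer $t<3L$. Then $\EE x_1=O(\alpha/L)$. Let $f$ have degree at most $D$, mean zero and variance $\sigma^2$. By Cauchy--Schwarz, $|\EE fx_1|\lesssim\sigma\sqrt{\alpha/L}$.

At least half of the vertices are isolated in $H$. So $|\EE_H[f\mid\pi(u)=1]|\le\sqrt2\sigma$ for isolated $u$. By Theorem~\ref{thm:local}(a), $|\EE_H[f\mid\pi(v)=1]|\le2\sigma$ for each $v$ in a layer $t\ge3L$. Hence $|\EE fx_2|\le2\alpha\sigma$.

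The covariance of $f$ and $x$ is thus $o(\sigma\sqrt\alpha)$, while $\Var(x)=\alpha(1-\alpha)$. Their correlation is $o(1)$ uniformly in $f$, which is the claim.
\end{proof}

\section{Proof of Tightness}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $t=\lceil n^{1/2-1/(2(j-1))}\log n\rceil$ and $k=\lfloor n/(2^{e(C)}jt)\rfloor$. For $A\subseteq C$, form $A[t]$ by replacing each vertex with $t$ vertices and each edge with a complete bipartite graph. Let $H$ be the vertex-disjoint union of $k$ copies of $A[t]$ for every $A$ of even size. Define $K$ in the same way with odd sizes. All degrees are at most $jt$, so by Lemma~\ref{lem:dense} both graphs are quiet for every fixed $D$.

Let $C'$ be a fixed connected shape. By inclusion--exclusion, $|N_{C'}(K)-N_{C'}(H)|$ is $k$ times the number of copies of $C'$ in $C[t]$ that project onto every edge of $C$. If $v(C')\le j$, such a copy exists only when $C'\cong C$, and then there are at least $t^j$ of them. So $|\delta_C|\gtrsim(\log n)^{j-1}$, while $\delta_{C'}=0$ for the other shapes with at most $j$ vertices. If $v(C')>j$, then $\delta_{C'}=o(1)$ by \eqref{eq:apps}.

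Proposition~\ref{prop:var}(a) shows that $f_C$ strongly separates. For $C'\not\cong C$, the term $f_{C'}^0$ is orthogonal to $R_{C'}$, which has lower degree in the noise variables. So $\Var_Hf_{C'}\ge(1-o(1))s_{C'}^2$, and $f_{C'}$ does not weakly separate. Finally, $\delta_{C'}=0$ whenever $e(C')<e(C)$. Theorem~\ref{thm:quiet}(a) then rules out every polynomial of degree less than $e(C)$.
\end{proof}

\section{Conclusion and Future Directions}

For quiet graphs, low-degree polynomials see finitely many connected subgraph counts and locate no vertex. Once some vertices can be located, an algorithm can pass that knowledge along sparse parts of the planted graph much further than a polynomial can. Several questions remain.
\begin{enumerate}
\item Our lower bounds concern polynomials only. Are connected counts optimal among all efficient tests for quiet graphs? The algorithm of Theorem~\ref{thm:gap} needs a first vertex to start from, and Theorem~\ref{thm:quiet}(c) suggests that quiet graphs offer none.
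\item We do not identify the optimal constant-degree polynomial when both graphs contain large stars.
\item Theorem~\ref{thm:gap} constrains any general low-degree conjecture for estimation. One possible repair is to require the lower bound to persist after all locatable vertices are revealed. It would be useful to know whether that condition predicts the recovery threshold of every planted graph.
\end{enumerate}

\end{document}
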